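# How Many Arms Does a Two-State Bandit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a decision maker loses by discarding all but a few arms of a bandit with dependent arms. The unknown state is fixed and binary, signals are finite, expected rewards lie in $[0,1]$, and payoffs are discounted averages over an infinite horizon. We prove that any finite set of arms contains a subset of at most $n$ arms that loses at most $C\log n/n^2$ at every prior. The constant $C$ does not depend on the number of arms, their signals, or the discount factor. The bound is best possible up to the logarithm, so learning barely increases the number of arms needed in the worst case. In a market with unrestricted prices, opening these $n$ arms to all firms brings every pure-strategy Markov perfect equilibrium within the same distance of efficiency. With $d+1$ states, the loss averaged over a uniformly distributed prior is at most of order $(\log n)^2n^{-2/d}$, and this exponent is also best possible.

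&nbsp;

Many organizations learn by moving along a short menu of alternatives. A firm learns about a worker through a few job levels, and a drug maker learns about a compound through a few trial phases. The Minneapolis Fed working paper on bandits with dependent arms that motivates this one (henceforth, *the source paper*) models such menus as arms whose rewards all depend on one unknown state. It notes that some arms are redundant, and that learning can either raise or lower the number of arms in use. We ask how many arms matter. If a firm could design any number of jobs but may keep only $n$, what does it lose?

Without learning the answer is classical. The value is a convex function of the prior, and $n$ of its tangent lines approximate it within order $1/n^2$.

With learning there are two reasons to expect a worse answer. First, an arm is now described by an entire experiment as well as by two expected rewards, and its experiment may be tailored to one particular belief. Second, the cost of using a slightly wrong arm recurs whenever beliefs move. The standard dynamic programming estimate accordingly multiplies the static bound by $1/(1-\delta)$, where $\delta$ is the discount factor. That estimate is empty for a patient decision maker, and it leaves open whether any bound on the number of arms holds uniformly in $\delta$.

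Our main result is that neither force matters much. With two states, some menu of $n$ arms loses at most $C\log n/n^2$ at all priors at once, for an absolute constant $C$. We impose no order on rewards or on informativeness. We then show that the same menu limits the inefficiency of oligopolistic experimentation. The Supplementary Appendix treats more than two states, for the loss averaged over priors.

Our paper is related to two literatures. The first concerns bandits with a common unknown state. Keener (1985) and Camargo (2007) characterize optimal policies with two arms, while the source paper and Pastorino (2013) study many arms and competition among firms. In this work the set of arms is given.

The second concerns finite approximations. The static rate $n^{-2/d}$ is that of Dudley (1974) and Bronshtein and Ivanov (1975), and it appears in the theory of finite menus in Wilson (1989) and Bergemann, Yeh, and Zhang (2021). Lovejoy (1991) and Pineau, Gordon, and Thrun (2003) approximate partially observed control problems using finitely many beliefs, with guarantees that deteriorate as $\delta\to1$. The closest question we know of is that of Zhou, Kozdoba, and Mannor (2025), who select a representative subset of arms for a family of bandits. They evaluate a subset by its best arm when the state is known. Under that criterion two arms suffice for two states, and the information an arm provides plays no role. We know of no earlier bound for the Bayesian problem that is independent of both the discount factor and the signals.

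Our proof borrows three tools: the smoothing of Bellman inequalities by small shifts, due to Krylov (2000); the description of a policy by its occupation measure, which goes back to Manne (1960); and the Richter–Tchakaloff theorem on replacing a measure by finitely many atoms.

## 1 Short Menus for an Individual

We first set up the problem and record the static benchmark. We then state our main result, discuss it, and prove it.

### 1.1 Setup

Time is indexed by $t=1,2,\dots$, the discount factor is $\delta\in(0,1)$, and period payoffs are multiplied by $1-\delta$. The state $\theta\in\{L,H\}$ is fixed, and $p$ is the probability of $H$. There is a finite set $\mathcal K$ of actions, or arms.

Action $k$ has expected reward $y(\theta,k)\in[0,1]$. It generates a signal $s$ from a finite set with probability $f_k(s|\theta)$, independently over time given the state and the actions. The decision maker sees only the signals. Realized rewards, if observed, are part of the signal. Write
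$$y_k(p)=p\,y(H,k)+(1-p)\,y(L,k),$$
and let $E_kW(p)$ be the expectation of $W$ at the posterior that follows action $k$.

A *menu* is a nonempty set $S\subseteq\mathcal K$. Its value $V_S$ is the unique bounded solution of
$$V_S=\max_{k\in S}\{(1-\delta)y_k+\delta E_kV_S\}.\tag{1}$$
Let $V=V_{\mathcal K}$, and call $h_S=V-V_S$ the *loss* of $S$. The loss lies in $[0,1]$ and falls as $S$ grows. Each $V_S$ is convex, because it is the supremum over policies of the linear functions $(1-p)u_L+pu_H$, where $u_\theta\in[0,1]$ is the policy's payoff in state $\theta$.

The model of the source paper has binary signals. It also assumes that static rewards increase in $p$ and that any two of them cross once. We need neither condition, and we do not use the partition form asserted in its Proposition 3. There is reason for caution about that assertion. Adding a common increasing linear function to all rewards leaves optimal policies unchanged. After a small perturbation of the uninformative action, this turns the first nonmonotone example in its Section 1.6.4 into one that satisfies both conditions.

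### 1.2 Interpretations

In job assignment, $\mathcal K$ is the set of jobs a firm could create and $S$ is its job ladder. A small loss at every prior means that one ladder serves all entering workers, whatever their credentials. In research and development, $S$ is a list of approved testing protocols. For experience goods, $S$ is a product line.

In each case only the actions are restricted. The decision maker remembers everything and uses the menu optimally.

### 1.3 The Static Benchmark

A familiar quadratic example shows that a loss of order $1/n^2$ is unavoidable.

**Proposition 1.** *For every $\delta\in(0,1)$ and $n\ge1$, there is a problem with binary signals, satisfying both conditions of the source paper, in which every menu of at most $n$ actions loses at least $1/[5(n+1)^2]$ at some prior.*

*Proof:* For $k=1,\dots,n+1$, let $q_k=\frac12+\frac{k}{2(n+1)}$, $y(H,k)=1-(1-q_k)^2$, and $y(L,k)=1-q_k^2$. Both conditions hold, and
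$$y_k(p)=1-p(1-p)-(p-q_k)^2 .$$
A menu that omits $k$ therefore has a static loss of at least $1/[4(n+1)^2]$ at $p=q_k$.

Let every action succeed with probability $\frac12+\zeta$ in state $H$ and $\frac12-\zeta$ in state $L$, with realized rewards chosen to give the stated means. Beliefs then evolve independently of actions, so $h_S$ is the expected discounted average of static losses. As $\zeta\to0$, it converges to the static loss at the initial prior. Since there are finitely many menus, a small $\zeta$ gives the claim. *Q.E.D.*

The standard upper bound is obtained as follows. Approximate $V$ within $O(n^{-2})$ by the payoff lines of $n$ policies, and keep the first action of each. One step of (1), with continuation value $V$, then loses $O(n^{-2})$. Iterating gives a loss of $O\big(n^{-2}/(1-\delta)\big)$.

### 1.4 A Bound That Does Not Depend on Patience

Our main result removes the factor $1/(1-\delta)$ at the cost of a logarithm.

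**Proposition 2.** *There is an absolute constant $C$ such that, for every problem described in Section 1.1 and every $n\ge2$, some menu $S$ of at most $n$ actions satisfies*
$$V(p)-V_S(p)\le C\,\frac{\log n}{n^2}\qquad\text{for all }p\in[0,1].$$

Equivalently, $O\big(\sqrt{\log(1/\varepsilon)/\varepsilon}\big)$ actions suffice for a loss of $\varepsilon$. The menu depends on the problem, including $\delta$, but not on the prior. We make no attempt to optimize $C$.

#### 1.4.1 Interpretation

Dependence across arms is essential. Suppose instead that there are $N$ independent arms, each of which pays $1$ forever with probability $\zeta$ and $0$ forever otherwise. A menu of $n$ arms is worth at most $n\zeta$. The full set is worth at least $\delta^N[1-(1-\zeta)^N]$. For any $n$, the loss can thus be made arbitrarily close to one.

With a single fixed state, the key fact is that Bayesian updating commutes with a shift of the log-odds. A decision maker who misperceives the prior by $\eta$ carries the same error forever, and pays for it only once. On average over priors, the cost is of order $\eta^2$.

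We may therefore blur beliefs at scale $\eta$. Blurred value functions lie very close to a space of dimension roughly $1/\eta$. To match the optimal policy on that space we need to satisfy roughly $1/\eta$ linear equations, and that many actions suffice. This gives a small loss at most priors. We then repeat the argument at finer scales on the priors that remain.

#### 1.4.2 The Formal Argument

We proceed in four steps. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Step 1: Selecting actions.** This step is valid for any finite number of states. Extend each function $W$ of beliefs to nonnegative vectors $x=(x_\theta)$ by homogeneity of degree one. A constant $a$ thus becomes $a\sum_\theta x_\theta$. With products of vectors taken coordinatewise,
$$E_kW(x)=\sum_sW\big(f_k(s|\cdot)\,x\big).$$
Define
$$D_kW=W-\delta E_kW,\qquad A_k=D_kV-(1-\delta)y_k .$$
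By (1), $A_k\ge0$, with equality wherever $k$ is optimal in the full problem.

Fix a bounded random vector $M$ whose coordinates are positive and have mean one. Define the *blur* of $W$ by $\overline W(x)=\mathbb E\,W(Mx)$. Blurring preserves inequalities, fixes linear functions, and commutes with each $E_k$. By Jensen's inequality, $\overline W\ge W$ when $W$ is convex.

We use the following form of the Richter–Tchakaloff theorem (Bayer and Teichmann (2006), Corollary 2). *Given a positive measure and $J$ integrable functions, there is a positive measure with at most $J$ atoms, and no other mass, that gives each function the same integral.*

**Lemma 1.** *Let $w$ be a finite measure on beliefs, and let $G,\varphi_1,\dots,\varphi_J$ be bounded measurable functions. There is a set $S'$ of at most $J+2$ actions with the following property. Let $S\supseteq S'$ be a menu, let $a,\gamma\ge0$, and put $g=(h_S-a)^+$. Suppose that $\overline g=\varphi+R$, where $\varphi$ is a linear combination of the $\varphi_j$ and both functions $\gamma G\pm R$ are concave and nonnegative. Then*
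$$\int\overline g\,dw\le\int(\overline V-V)\,dw+2\gamma\int G\,dw.\tag{2}$$

*Proof:* Run an optimal stationary policy for the full problem from the initial measure $w$. Let
$$\pi(\cdot)=\sum_{t\ge1}\delta^{t-1}\int\Pr{}_p\big((p_t,k_t)\in\cdot\big)\,dw(p)$$
be its occupation measure on belief–action pairs. For bounded measurable $W$, a telescoping sum gives
$$\int D_kW(p)\,d\pi(p,k)=\int W\,dw.\tag{3}$$
We have $A_k(p)=0$ for $\pi$-almost every $(p,k)$, and $\overline{A_k}-A_k=D_k(\overline V-V)$. Hence
$$\int\overline{A_k}\,d\pi=\int(\overline V-V)\,dw.\tag{4}$$
Choose a positive measure $\pi'$ on at most $J+2$ pairs that agrees with $\pi$ on the functions $D_k\varphi_j$, $D_kG$, and $\overline{A_k}$. Let $S'$ be the set of actions that appear in these pairs.

Now take $S\supseteq S'$ and $k\in S$. By (1), $D_kV_S\ge(1-\delta)y_k$, so $D_kh_S\le A_k$. We claim that $D_kg\le A_k$ as well. Where $g=0$, this holds because $E_kg\ge0$ and $A_k\ge0$. Where $g>0$,
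$$g=h_S-a\le A_k+\delta E_k(h_S-a)\le A_k+\delta E_kg .$$
Blurring then gives $D_k\overline g\le\overline{A_k}$ for all $k\in S$.

Beliefs form a martingale, so $D_kF\ge0$ whenever $F$ is concave and nonnegative. Thus $|D_kR|\le\gamma D_kG$, and also $|R|\le\gamma G$. Using (3) and the choice of $\pi'$,
$$\begin{aligned}\int\overline g\,dw&=\int D_k\varphi\,d\pi'+\int R\,dw\\&=\int D_k\overline g\,d\pi'-\int D_kR\,d\pi'+\int R\,dw\\&\le\int\overline{A_k}\,d\pi'+2\gamma\int G\,dw .\end{aligned}$$
Since $\pi'$ and $\pi$ agree on $\overline{A_k}$, equation (4) completes the proof. *Q.E.D.*

Neither $\delta$ nor the signals appear in (2). This is the source of the uniformity in Proposition 2.

**Step 2: Choosing the blur.** We need a shift with small variance and a very smooth density. We use a variant of Jackson's kernel.

**Lemma 2.** *Let $r\ge16$ be an integer and let $0<\eta\le1/(4r)$. There is a random variable $\xi$ with $\mathbb Ee^\xi=1$, $|\xi|\le1$, and $\mathbb E\xi^2\le9\eta^2$, whose density $\kappa$ is of class $C^{r+2}$ on $\mathbb R$ and satisfies*
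$$|\kappa^{(j)}|\le2\cdot5^j\eta^{-j-1},\qquad0\le j\le r+2.\tag{5}$$

*Proof:* Put $q=r+3$, and consider
$$K(u)=\Big(\frac{\sin u}{u}\Big)^4\cos^q\Big(\frac uq\Big).$$
This is the characteristic function of a sum of independent variables, four of them uniform on $[-1,1]$ and $q$ of them uniform on $\{\pm1/q\}$. The sum is bounded by $5$, so $|K^{(j)}|\le5^j$.

The function $K$ vanishes to order at least $q$ at $\pm\pi q/2$. Setting it to zero outside these points leaves a nonnegative even function of class $C^{r+2}$ with the same derivative bounds. We have $K\ge1/4$ on $[-1,1]$, and $u^2K(u)\le\min\{u^2,u^{-2}\}$. Hence $\int K\ge1/2$, and a variable $U$ with density $K/\int K$ has $\mathbb EU^2\le6$.

Let $b=\log\mathbb Ee^{\eta U}$ and $\xi=\eta U-b$. Since $|\eta U|\le\pi q/(8r)<1/2$, we have $0\le b\le1/2$ and $|\xi|\le1$. Moreover, $b\le\mathbb E(\cosh\eta U-1)\le6\eta^2$. Therefore $\mathbb E\xi^2\le6\eta^2+b^2\le9\eta^2$. Rescaling $K$ gives (5). *Q.E.D.*

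For the rest of this section, take $M=(M_L,M_H)=(1,e^\xi)$. Identify an interior belief with its log-odds $z=\log[p/(1-p)]$, and write $\widehat W(z)=W(1,e^z)$. Then
$$\widehat{\overline W}(z)=\int\widehat W(u)\,\kappa(u-z)\,du,\qquad\frac{W(p)}{\min\{p,1-p\}}=\frac{\widehat W(z)}{\min\{1,e^z\}}.$$
Denote the last ratio by $W^*(z)$, and let $z_i=i\eta$ for $i\in\mathbb Z$. The next lemma bounds the total effect on a value function of blurring it and of interpolating it between these points.

**Lemma 3.** *Let $S$ be any menu and put $v(\tau)=V_S(1,\tau)$. Let $\Delta_i$ be the largest amount by which the chord of $v$ over $[e^{z_i},e^{z_{i+1}}]$ exceeds $v$ on that interval. Then*
$$\sum_i(\overline{V_S}-V_S)^*(z_i)\le144\eta,\qquad\sum_i\frac{\Delta_i}{\min\{1,e^{z_i}\}}\le24\eta.\tag{6}$$

*Proof:* The function $v$ is a supremum of lines $u_L+\tau u_H$ with $u_L,u_H\in[0,1]$. So it is convex, and for $\tau>0$ both its right derivative $v'$ and the intercept $v-\tau v'$ lie in $[0,1]$. The measure $\nu=dv'$ on $(0,\infty)$ therefore satisfies $\int d\nu\le1$ and $\int\tau\,d\nu\le1$. Let $\mu$ be the image of $\max\{1,\tau\}\,d\nu(\tau)$ under the logarithm. Its total mass is at most $2$.

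For $|z'-z|\le1$, define the gap between $v$ and its tangent by
$$\Gamma(z,z')=v(e^{z'})-v(e^z)-v'(e^z)(e^{z'}-e^z).$$
This is at most $|e^{z'}-e^z|\le2e^z|z'-z|$ times the $\nu$-mass of the closed interval between $e^z$ and $e^{z'}$. On that interval, $\max\{1,e^z\}\le3\max\{1,\tau\}$. Writing $[z,z']$ for the closed interval between $z$ and $z'$, we obtain
$$\frac{\Gamma(z,z')}{\min\{1,e^z\}}\le6\,|z'-z|\,\mu([z,z']).\tag{7}$$

Because $\mathbb Ee^\xi=1$, blurring raises $\widehat{V_S}(z)$ by exactly $\mathbb E\,\Gamma(z,z+\xi)$. Any point lies in at most $1+|\xi|/\eta$ of the intervals $[z_i,z_i+\xi]$. So the first sum in (6) is at most $12\,\mathbb E(|\xi|+\xi^2/\eta)\le144\eta$.

For the second sum, use $\Delta_i\le\Gamma(z_i,z_{i+1})$, inequality (7), and the fact that any point lies in at most two of the intervals $[z_i,z_{i+1}]$. *Q.E.D.*

**Step 3: Improving a menu.** Let $Z$ be a positive integer, let $r$ be a positive multiple of $16$, and let $\rho=2^{-j}/64$ for some integer $j\ge0$. Put $\eta=16\rho/r$, so that Lemma 2 applies. Divide $[-Z,Z]$ into closed intervals of length $\rho$, called *blocks*. Their endpoints are among the points $z_i$.

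**Lemma 4.** *Suppose that $2^r\ge e^{3Z}\eta^{-5}$. Let $S_0$ be a menu whose loss is at most $a\ge0$ at every belief outside a union $B$ of $m$ blocks. Then there is a menu $S\supseteq S_0$ with at most $mr+2$ additional actions such that $g=(h_S-a)^+$ satisfies*
$$\sum_{\text{blocks }I}\ \sup_{z\in I}g^*(z)\le C_1\eta,\tag{8}$$
*where $C_1$ is an absolute constant.*

*Proof:* We apply Lemma 1 with the following choices.

- The measure $w$ puts mass $1/\min\{p,1-p\}$ on each belief $p$ whose log-odds is a point $z_i\in[-Z,Z]$. Thus $\int W\,dw=\sum_{|z_i|\le Z}W^*(z_i)$.
- The function $G$ is $\sqrt{p(1-p)}$, so that $\widehat G(z)=e^{z/2}$.
- For each block $I$ of $B$, with center $c_I$, and each $0\le\ell<r$, we include the function given by $\widehat\varphi_{I,\ell}(z)=\kappa^{(\ell)}(c_I-z)$, which vanishes at $p=0$ and $p=1$.

Let $S=S_0\cup S'$. Since $h_S\le h_{S_0}$, the function $g$ vanishes outside $B$. In the integral
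$$\widehat{\overline g}(z)=\sum_{I\subseteq B}\int_I\widehat g(u)\,\kappa(u-z)\,du,$$
replace $\kappa(u-z)$ by its Taylor polynomial of degree $r-1$ in $u$ about $c_I$. The result is a linear combination $\widehat\varphi$ of the $\widehat\varphi_{I,\ell}$. Let $R=\overline g-\varphi$.

By (5), the Taylor remainder and its first two derivatives in $z$ are bounded by
$$50\,\eta^{-3}\,\frac{(5\rho/2\eta)^r}{r!}=50\,\eta^{-3}\,\frac{(5r/32)^r}{r!}\le50\,\eta^{-3}2^{-r},$$
where we used $r!\ge(r/e)^r$ and $5e/32<1/2$. On $B$ we have $0\le\widehat g\le2e^Z$. Thus $\widehat R$, $\widehat R'$, and $\widehat R''$ are bounded in absolute value by
$$c=200\,Ze^Z\eta^{-3}2^{-r},$$
and they vanish outside $[-Z-1,Z+1]$.

A continuous function $F$ of beliefs, twice differentiable in the interior, is concave if $\widehat F''-\widehat F'\le0$. We have $\widehat G''-\widehat G'=-e^{z/2}/4$. So $\gamma G\pm R$ are concave and nonnegative for $\gamma=8c\,e^{(Z+1)/2}$. Also $\int G\,dw\le3Ze^{Z/2}/\eta$. Since $Z^2\le e^Z$, the hypothesis on $r$ gives
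$$2\gamma\int G\,dw\le CZ^2e^{2Z}\eta^{-4}2^{-r}\le C\eta .$$
By (2), and by (6) for the menu $\mathcal K$, it follows that $\int\overline g\,dw\le C\eta$.

We next remove the blur. Since $\overline g\ge0$, $\overline{V_S}\ge V_S$, and $\overline g\ge\overline V-\overline{V_S}-a\ge V-\overline{V_S}-a$, we have
$$g\le\overline g+(\overline{V_S}-V_S).$$
A second use of (6) gives $\int g\,dw\le C\eta$.

Finally, we pass from the points $z_i$ to the intervals between them. As functions of the odds $e^z\in[e^{z_i},e^{z_{i+1}}]$, the value $\widehat V$ lies below its chord, and $\widehat{V_S}$ lies at most $\Delta_i$ below its chord. Hence $\widehat g(z)\le\widehat g(z_i)+\widehat g(z_{i+1})+\Delta_i$ on $[z_i,z_{i+1}]$, and so
$$\sup_{[z_i,z_{i+1}]}g^*\le g^*(z_i)+2g^*(z_{i+1})+\frac{\Delta_i}{\min\{1,e^{z_i}\}}.$$
Summing over the intervals in $[-Z,Z]$ bounds the left side of (8) by $3\int g\,dw+24\eta$. *Q.E.D.*

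**Step 4: Refining the scale.** We now prove Proposition 2. Let $\varepsilon>0$ be smaller than a suitable absolute constant, and set
$$Z=\lceil\log(1/\varepsilon)\rceil,\qquad r=32Z,\qquad\sigma=\sqrt{r\varepsilon}.$$
For stages $j=0,1,\dots$, set
$$\rho_j=\frac{2^{-j}}{64},\qquad\eta_j=\frac{16\rho_j}{r},\qquad\lambda_j=\min\Big\{\frac{\rho_j}{\sigma},\frac{\sigma}{\rho_j}\Big\}^{1/2}.$$
The $\lambda_j$ are bounded by two geometric series with ratio $2^{-1/2}$, so $\sum_j\lambda_j<7$. Let $a_0=\varepsilon$ and $a_{j+1}=a_j+\varepsilon\lambda_j$. Then $a_j<8\varepsilon$ for all $j$.

Start with a menu $S_0$ consisting of a best action for each state. Its loss is at most $\min\{p,1-p\}\le e^{-|z|}$. So the loss is at most $a_0$ outside $B_0=[-Z,Z]$, which consists of $m_0=128Z$ blocks of length $\rho_0$.

At stage $j$ we have a menu $S_j$ whose loss is at most $a_j$ outside a union $B_j$ of $m_j$ blocks of length $\rho_j$. Apply Lemma 4 to obtain $S_{j+1}$; we check its hypothesis on $r$ below. Call a block *bad* if the loss of $S_{j+1}$ exceeds $a_{j+1}$ somewhere on it, and let $N_j$ be the number of bad blocks. If $N_j=0$, stop. Otherwise let $B_{j+1}$ be the union of the bad blocks, and split each in half, so that $m_{j+1}=2N_j$.

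To count the bad blocks, let $d(I)=\min_{z\in I}|z|$. On a bad block, $\sup g^*\ge\varepsilon\lambda_je^{d(I)}$. So (8) gives, with $C_2=16C_1$,
$$\sum_{I\text{ bad}}e^{d(I)}\le\frac{C_2\,\rho_j}{\sigma^2\lambda_j}.\tag{9}$$

If $\rho_j\le\sigma$, then $\rho_j=\sigma\lambda_j^2$, and (9) gives $N_j\le C_2\lambda_j/\sigma$.

If $\rho_j>\sigma$, then $\rho_j=\sigma\lambda_j^{-2}$. Put $Y=4\log(1/\lambda_j)$. By (9), at most $C_2\lambda_j/\sigma$ bad blocks have $d(I)\ge Y$. The number of blocks with $d(I)<Y$ is at most $2(Y+1)/\rho_j\le8\lambda_j/\sigma$, because $Y+1\le4/\lambda_j$.

In both cases, with $C_3=C_2+8$,
$$N_j\le C_3\lambda_j/\sigma.\tag{10}$$

Let $j^*$ be the first index with $\rho_{j^*}<\sigma^3/C_3^2$. For small $\varepsilon$ and all $j\le j^*$, we have $\rho_j\ge\sigma^3/(2C_3^2)$, and hence $\eta_j\ge\varepsilon^2\ge e^{-2Z}$. Thus
$$e^{3Z}\eta_j^{-5}\le e^{13Z}\le2^r,$$
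so Lemma 4 applies at every stage up to $j^*$. At stage $j^*$, the right side of (10) is less than one. The procedure therefore stops by then, with a menu whose loss is below $8\varepsilon$ at every prior.

By (10), the number of actions in this menu is at most
$$2+\sum_j(m_jr+2)\le2+2r\Big(128Z+\frac{14C_3}{\sigma}\Big)\le C\sqrt{\frac{\log(1/\varepsilon)}{\varepsilon}}.$$
Taking $\varepsilon$ to be a large enough multiple of $\log n/n^2$ proves the proposition for large $n$. Since losses never exceed one, enlarging $C$ covers the remaining $n\ge2$. *Q.E.D.*

## 2 Short Menus in a Market

The source paper shows that competition among firms with several arms each can be inefficient. We show that sharing a few arms removes almost all of this inefficiency, however many arms the firms own.

### 2.1 Setup

Two or more firms compete for a consumer. Firm $f$ can offer the varieties in a nonempty set $\mathcal K^f$, and $\mathcal K$ is the union of these sets. States, rewards, and signals are as in Section 1.1. Signals are public, and all parties discount at $\delta$.

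In each period the firms simultaneously offer a variety $k$ and a price. We describe the price by the consumer's expected period payoff $R$, which leaves the firm $y_k(p)-R$. Unlike the source paper, we let $R$ be any real number. The consumer accepts at most one offer. Without trade, period payoffs are zero and the belief is unchanged.

An *equilibrium* is a pure-strategy Markov perfect equilibrium, defined by the players' Bellman equations, with bounded values $V^C$ for the consumer and $V^f$ for firm $f$. Its surplus is $W^*=V^C+\sum_fV^f$. We do not impose the cautious refinement of Bergemann and Välimäki (1996), so our bound covers cautious equilibria in particular.

### 2.2 An Inefficient Equilibrium

Without sharing, the loss can be large. Let firm $A$ have an uninformative variety with reward $1/2$, and a test with reward $0$ that reveals the state. Let firm $B$ have one uninformative variety with expected reward $p$.

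Suppose that each firm offers its uninformative variety with $R=\min\{p,1/2\}$, and that the consumer breaks ties in favor of the more productive firm. Then $V^C+V^A=1/2$ and $V^C+V^B=p$. Neither firm gains by changing its price. Winning with the test gives firm $A$ at most $\delta/2-V^C<V^A$.

So this is an equilibrium, and nothing is ever learned. At $p=1/2$ its surplus is $1/2$, whereas $V(1/2)\ge3\delta/4$.

### 2.3 Equilibrium with Shared Varieties

Let $S$ be the menu of Proposition 2 for the set $\mathcal K$, and let $\varepsilon_n=C\log n/n^2$ be the bound on its loss.

**Proposition 3.** *If some firm can offer every variety in $S$, then every equilibrium satisfies $W^*\ge V-\varepsilon_n$ at every prior. If at least two firms can, then also $V^C\ge V-2\varepsilon_n$, and total profits are at most $2\varepsilon_n$.*

*Proof:* A firm can make an offer that is sure to be rejected. Hence $\inf V^f\ge\min\{0,\delta\inf V^f\}$, so $V^f\ge0$. Since transfers cancel and rewards are nonnegative, $W^*\le V$.

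We now use the deviation that underlies Proposition 4 of the source paper. At prior $p$, firm $f$ can offer any $k\in\mathcal K^f$ at a price that gives the consumer the total value $V^C(p)+\gamma$, with $\gamma>0$. No other option gives the consumer more than $V^C(p)$, so this offer is accepted. The deviation cannot be profitable. Letting $\gamma\to0$ gives
$$V^C+V^f\ge(1-\delta)y_k+\delta E_k(V^C+V^f)\qquad\text{for all }k\in\mathcal K^f.$$
Iterating this inequality shows that $V^C+V^f\ge V_{\mathcal K^f}$.

If $S\subseteq\mathcal K^f$, it follows that $W^*\ge V^C+V^f\ge V-\varepsilon_n$. If $S$ is available to two firms, adding their two inequalities gives $V^C+W^*\ge2(V-\varepsilon_n)$. The remaining claims follow from $W^*\le V$. *Q.E.D.*

## 3 Conclusion

We have shown that in a discounted two-state bandit, the worst-case loss from keeping only the best $n$ arms lies between constant multiples of $1/n^2$ and $\log n/n^2$, uniformly in the discount factor and the signals. Learning can change which arms are worth keeping, but it barely changes how many are needed in the worst case. The same short menu, if shared among firms, makes every equilibrium of the market in Section 2 nearly efficient.

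We have not determined whether the logarithm is necessary. With more than two states, we obtain the sharp exponent only for the average loss. Whether that exponent holds at all priors simultaneously remains open.

## Supplementary Appendix: Multiple States

Let the set of states be $\Theta=\{0,\dots,d\}$, with $d\ge1$, and keep the other assumptions of Section 1.1. Let $w$ be the uniform distribution on the simplex of priors, which can be thought of as a population of workers. Below, $C_d$ and $c_d$ denote positive constants that depend only on $d$.

**Proposition 4.** *For every such problem and every $n\ge2$, some menu $S$ of at most $n$ actions satisfies*
$$\int h_S\,dw\le C_d(\log n)^2\,n^{-2/d}.$$
*For every $\delta$ and $n$, there is a problem in which all menus of at most $n$ actions satisfy $\int h_S\,dw\ge c_d\,n^{-2/d}$.*

*Proof:* For the upper bound, let $\eta$ be small and set
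$$r=16\lceil(d+4)\log(1/\eta)\rceil,\qquad Z=(d+1)(d+4)\log(1/\eta).$$
Let $M_\theta=e^{\xi_\theta}$, where the $\xi_\theta$ are independent copies of the variable in Lemma 2. We apply Lemma 1 with $a=0$. To do so, we construct functions $\varphi_j$ and $G$ that work for the loss $h$ of any menu.

*Decomposing the loss.* For $U\subseteq\Theta$, let $x_U$ be $x$ with the coordinates outside $U$ set to zero. For nonempty $T\subseteq\Theta$, define
$$h_T(x)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}h(x_U).$$
By inclusion–exclusion, $h=\sum_Th_T$. Setting $x_\theta$ to zero lowers each value function by an amount between $0$ and $x_\theta$. Pairing $U$ with $U\cup\{\theta\}$ therefore gives
$$|h_T(x)|\le2^d\min_{\theta\in T}x_\theta .$$
If $|T|=1$, then $h_T$ is linear, and we include the coordinate functions among the $\varphi_j$.

Now let $|T|=m+1\ge2$, and fix $\theta_0\in T$. Put
$$G_T=\prod_{\theta\in T}x_\theta^{1/|T|},\qquad z=\big(\log(x_\theta/x_{\theta_0})\big)_{\theta\in T\setminus\{\theta_0\}}\in\mathbb R^m .$$
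By homogeneity, $h_T=G_T\,\psi(z)$ for a function $\psi$ with $|\psi(z)|\le2^de^{-\|z\|_\infty/(d+1)}$. Where $G_T=0$, we have $h_T=0$, and all multiples of $G_T$ below are also taken to be zero. Conditioning on $\xi_{\theta_0}$ gives
$$\overline{h_T}=G_T\int\psi(u)\,\kappa_T(u-z)\,du,\qquad\kappa_T(s)=\mathbb E\Big[e^{\xi_{\theta_0}}\prod_{\theta\in T\setminus\{\theta_0\}}e^{s_\theta/|T|}\kappa(s_\theta+\xi_{\theta_0})\Big].$$
The kernel $\kappa_T$ vanishes outside $[-2,2]^m$. By (5) and Leibniz's rule, $|\partial^\alpha\kappa_T|\le C_d\,\eta^{-d}(6/\eta)^{|\alpha|}$ for $|\alpha|\le r+2$.

*Approximating each term.* Cover $[-Z,Z]^m$ by a grid of cubes of side $r\eta/(18d)$. On a cube with center $c$, replace $\kappa_T(u-z)$ by its Taylor polynomial in $u$ of total degree $r-1$. Discard the integral outside the cubes. The result is a combination of the functions $G_T\,\partial^\alpha\kappa_T(c-z)$ with $|\alpha|<r$. We include these among the $\varphi_j$. There are at most $C_d(Z/\eta)^d$ of them.

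The error has the form $G_T\,\chi(z)$. On each cube $\|u-c\|_1\le r\eta/36$, and $(r/6)^r/r!\le2^{-r}$. Hence $\chi$ and its derivatives of order at most two are bounded by
$$C_d\,\eta^{-d-2}\big(2^{-r}+e^{-Z/(d+1)}\big)\le C_d\,\eta^2 .$$

On the slice $x_{\theta_0}=1$, the matrix $(x_\theta x_{\theta'}\,\partial_\theta\partial_{\theta'}G_T)$ has all eigenvalues at most $-G_T/|T|^2$. The corresponding matrix for $G_T\chi$ has entries bounded by $C_d\eta^2G_T$. So $\gamma G_T\pm G_T\chi$ are concave and nonnegative for some $\gamma\le C_d\eta^2$, first on the slice and then everywhere by homogeneity and continuity.

*Selecting the menu.* Apply Lemma 1 with $G=\sum_{|T|\ge2}G_T$. It yields a menu $S$ of at most $C_d(Z/\eta)^d$ actions such that
$$\int(\overline V-\overline{V_S})\,dw\le\int(\overline V-V)\,dw+C_d\eta^2 .$$
Rearranging,
$$\int h_S\,dw\le\int(\overline{V_S}-V_S)\,dw+C_d\eta^2.\tag{11}$$

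To bound the right side, define, for positive vectors $v$,
$$\Phi(v)=\int_{\mathbb R_+^{\Theta}}V_S(x)\prod_\theta v_\theta^{-1}e^{-x_\theta/v_\theta}\,dx .$$
A vector of independent unit exponentials, divided by its sum, has law $w$ and is independent of that sum. Hence
$$\Phi(\mathbf 1)=(d+1)\int V_S\,dw,\qquad\mathbb E\,\Phi(M)=(d+1)\int\overline{V_S}\,dw .$$
Since $0\le V_S(x)\le\sum_\theta x_\theta$, the second derivatives of $\Phi$ are bounded by $C_d$ on $[e^{-1},e]^\Theta$. Also $\mathbb EM=\mathbf 1$ and $\mathbb E(M_\theta-1)^2\le36\eta^2$. Taylor's theorem then bounds the right side of (11) by $C_d\eta^2$.

Taking $\eta$ to be a large enough multiple of $n^{-1/d}\log n$ proves the upper bound for large $n$. Enlarging $C_d$ covers the remaining $n$.

*The lower bound.* Index uninformative actions by the points $q$ of a finite subset of the simplex. Let $y(\theta,q)=1-\frac12\|e_\theta-q\|_2^2$, where $e_\theta$ is the unit vector of state $\theta$. Then
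$$h_S(p)=\tfrac12\Big(\min_{q\in S}\|p-q\|_2^2-\min_{q\in\mathcal K}\|p-q\|_2^2\Big).$$
For a small enough $c_d$, any $n$ balls of radius $\rho=c_dn^{-1/d}$ cover at most half of the simplex. Choose $\mathcal K$ to come within $\rho/2$ of every prior. Then $h_S\ge3\rho^2/8$ on at least half of the simplex. *Q.E.D.*

## References

Bayer, C., and J. Teichmann (2006): "The Proof of Tchakaloff's Theorem," *Proceedings of the American Mathematical Society*, 134; arXiv:math/0502473.

Bergemann, D., and J. Välimäki (1996): "Learning and Strategic Pricing," *Econometrica*, 64.

Bergemann, D., E. Yeh, and J. Zhang (2021): "Nonlinear Pricing with Finite Information," *Games and Economic Behavior*, 130.

Bronshtein, E., and L. Ivanov (1975): "The Approximation of Convex Sets by Polyhedra," *Siberian Mathematical Journal*, 16.

Camargo, B. (2007): "Good News and Bad News in Two-Armed Bandits," *Journal of Economic Theory*, 135.

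Dudley, R. (1974): "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *Journal of Approximation Theory*, 10.

Keener, R. (1985): "Further Contributions to the 'Two-Armed Bandit' Problem," *Annals of Statistics*, 13.

Krylov, N. (2000): "On the Rate of Convergence of Finite-Difference Approximations for Bellman's Equations with Variable Coefficients," *Probability Theory and Related Fields*, 117.

Lovejoy, W. (1991): "Computationally Feasible Bounds for Partially Observed Markov Decision Processes," *Operations Research*, 39.

Manne, A. (1960): "Linear Programming and Sequential Decisions," *Management Science*, 6.

Pastorino, E. (2013): "Job Matching Within and Across Firms," Federal Reserve Bank of Minneapolis Staff Report 482.

Pineau, J., G. Gordon, and S. Thrun (2003): "Point-Based Value Iteration: An Anytime Algorithm for POMDPs," *Proceedings of IJCAI*.

Wilson, R. (1989): "Efficient and Competitive Rationing," *Econometrica*, 57.

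Zhou, Q., M. Kozdoba, and S. Mannor (2025): "Representative Action Selection for Large Action Space Bandit Families," arXiv:2505.18269.
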